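\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\lip}{\mathtt{1Lip}}
\newcommand{\dgh}{d_{\mathrm{GH}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GS}{\mathfrak{M}}
\newtheorem{observation}{Observation}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\len}{len}

\begin{document}

\title{Two Lions Approach Man in Typical Compact Geodesic Spaces, and $n+1$ Catch Him on Closed Riemannian $n$-Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Lions in Typical Spaces, $n+1$ Lions on Closed Manifolds}
\institute{}
\maketitle

\begin{abstract}
We study the Lion and Man game with several lions, equal top speeds and no prescribed bound on time. We prove that two lions can come arbitrarily close to Man in every compact geodesic space whose geodesics do not branch. The time needed for a given capture radius is uniform over Gromov--Hausdorff compact families of such spaces. We deduce that approximate capture takes exactly two lions in a compact geodesic space that is typical in the sense of Baire category. On every closed connected Riemannian manifold of dimension $n\geq 2$ we find the outcome for each number of lions: one lion cannot approach Man, from two to $n$ lions approach him exponentially fast but cannot catch him, and $n+1$ lions catch him in bounded time.
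\end{abstract}

\section*{Introduction}

In the Lion and Man game all players move in one metric space with the same top speed. The lions try either to catch Man or to approach him, that is, to get within an arbitrarily small distance of him. The number of lions needed for these tasks is a geometric invariant of the space. Mohar \cite{mohar} began its systematic study in compact geodesic spaces.

Our starting point is a theorem of Yufereva \cite{yuf}: the capture radius that one lion can guarantee by a fixed time depends continuously on the space with respect to the Gromov--Hausdorff distance. She notes that the game is usually played with infinite horizon, and that she knows of no capture time estimates in general spaces. Her theorem makes the infinite-horizon radius an infimum of continuous functions. This suggests two questions. What is this radius in a typical space? On which families of spaces is the capture time uniformly bounded?

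Our main result is the following. \\
{\it Two lions can approach Man in every compact geodesic space without branching geodesics, and in a typical compact geodesic space. On a closed connected Riemannian manifold of dimension $n\geq2$, the least number of lions that can approach Man is $2$, and the least number that can catch him is $n+1$.} \\
We also show that, on closed manifolds, the time two lions need for a given radius is bounded in terms of the dimension, the diameter and a lower bound on Ricci curvature. In a typical space, on the contrary, no prescribed rate of approach holds for any number of lions.

Earlier work suggested much larger numbers. Mohar \cite{mohar} found geodesic surfaces of genus $g$ on which approach takes $g^{1/2-o(1)}$ lions, and conjectured that finitely many lions always suffice. Georgakopoulos \cite{geo} disproved the conjecture and built piecewise linear metrics on the $3$-sphere that require arbitrarily many lions. He asked whether the number is at least finite on every compact Riemannian manifold \cite[Problem 1.5]{geo}. We answer this question for manifolds without boundary, and we show that Mohar's conjecture holds for typical spaces, in both cases with the value $2$.

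The closest earlier results concern constant curvature. Ir\v{s}i\v{c}, Mohar and Wesolek proved that two lions approach Man on round spheres and flat tori \cite{imw1} and on compact hyperbolic manifolds \cite{imw2}. Exact capture takes $n$ lions in the Euclidean $n$-ball \cite{croft} and $n+1$ on the round $n$-sphere (a result of Satimov and Kuchkarov, see \cite{imw1}). For hyperbolic surfaces, \cite{imw2} gives the lower bound $3$, and the upper bound $6$ for certain special surfaces. Our result gives $3$ for all of them.

From \cite{imw2} we take the division of labour in which one lion follows Man while the other makes him turn. It is also known that an evader who keeps his distance from a follower must move almost geodesically; see, e.g., \cite{abg,yuf0}. The new step is to use this to predict Man's position further ahead than the diameter of the space, which requires neither curvature bounds nor coverings. Exact capture needs a second construction, in which $n$ lions force Man to run almost straight.

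Section~\ref{sec-pre} fixes the definitions. The theorems and their consequences are stated in Section~\ref{sec-res} and proved in Section~\ref{sec-proofs}.

\section{Preliminaries}
\label{sec-pre}

\subsection{The game with several lions}

Let $(X,\rho)$ be a compact geodesic space, and write $\lip(X)$ for the set of 1-Lipschitz curves $[0,\infty)\to X$. A map from curves to curves is {\it non-anticipative} if, for every $t$, the restriction of the output to $[0,t]$ is determined by the restriction of the input to $[0,t]$. A {\it strategy} of $k$ lions is a non-anticipative map $M\mapsto(L_1,\dots,L_k)$ from $\lip(X)$ to $\lip(X)^k$ with prescribed initial positions $L_i(0)$.

\begin{definition}
A strategy provides {\it $\alpha$-capture by the time $T$} if for every $M\in\lip(X)$ there are $i$ and $t\leq T$ with $\rho(L_i(t),M(t))\leq\alpha$. For $\alpha=0$ we say that the lions {\it catch} Man. Let $V_k(X,T)$ be the infimum of those $\alpha$ for which $k$ lions have such a strategy from all initial positions, and put
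$$V_k(X)=\inf_{T>0}V_k(X,T).$$
We say that $k$ lions {\it approach} Man if $V_k(X)=0$.
\end{definition}

Clearly, $V_k(X,T)$ does not increase with $k$ or $T$. We describe strategies in phases. A phase ends at a fixed time or at the first moment when some closed condition holds, so the resulting maps are non-anticipative. A lion who has no instruction stands still.

\subsection{Basic notation}

\begin{itemize}
\item $a_+=\max\{a,0\}$, and $\len c$ is the length of a curve $c$;
\item a {\it geodesic} in a metric space is a shortest path of unit speed; on a Riemannian manifold we also use this word for locally shortest paths;
\item $X$ is {\it non-branching} if two geodesics $[0,l]\to X$ that agree on a nondegenerate initial interval coincide; in such a space, if $y$ is a midpoint between $x$ and $z$ and also between $x$ and $z'$, then $z=z'$;
\item a {\it closed manifold} is a compact connected smooth Riemannian manifold without boundary, and $\inj X$ is its injectivity radius;
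\item $X\vee Y$ is the geodesic space obtained by gluing $X$ and $Y$ at one point.
\end{itemize}

\subsection{The space of geodesic spaces}

Let $\GS$ be the set of isometry classes of compact geodesic spaces with the Gromov--Hausdorff distance $\dgh$. It is a complete metric space \cite{bbi,petersen}. A property holds for a {\it typical} space if it holds on a dense $G_\delta$ subset of $\GS$. We use the following facts.
\begin{itemize}
\item Finite metric graphs are dense in $\GS$ \cite[Prop.~7.5.5]{bbi}. So are closed two-dimensional manifolds \cite{cassorla}.
\item Closed manifolds are non-branching. So are Alexandrov spaces of curvature bounded below \cite[Chapter 10]{bbi}.
\item $\mathrm{RCD}(\kappa,N)$ spaces with $1<N<\infty$ are non-branching \cite[Theorem~1.3]{deng}. They include the nontrivial Gromov--Hausdorff limits of closed $n$-manifolds, $n\geq2$, with $\mathrm{Ric}\geq\kappa$.
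\item The closed $n$-manifolds with $\mathrm{Ric}\geq\kappa$ and diameter at most $D$ form a precompact subset of $\GS$ (Gromov's theorem, see \cite{petersen}).
\end{itemize}

\section{Results}
\label{sec-res}

\begin{theorem}
\label{th-two}
If $X\in\GS$ is non-branching, then $V_2(X)=0$. Moreover, let $\mathcal K\subset\GS$ be a compact set of non-branching spaces, and let $\alpha>0$. There exist $T,\varepsilon>0$ such that $V_2(Y,T)<\alpha$ for every $Y\in\GS$ within distance $\varepsilon$ of $\mathcal K$.
\end{theorem}

The theorem applies to all compact Alexandrov spaces of curvature bounded below and all compact $\mathrm{RCD}(\kappa,N)$ spaces with $1<N<\infty$. Taking for $\mathcal K$ the closure of Gromov's class, we obtain the following estimate.

\begin{corollary}
For all $n\geq2$, $\kappa\in\R$ and $D,\alpha>0$ there is a time $T(n,\kappa,D,\alpha)$ by which two lions achieve $\alpha$-capture on every closed $n$-manifold with $\mathrm{Ric}\geq\kappa$ and diameter at most $D$.
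\end{corollary}

No lower bound on volume or injectivity radius is needed here. The time $T$ comes from compactness and is not explicit.

\begin{theorem}
\label{th-typ}
\begin{enumerate}
\item A typical $X\in\GS$ satisfies $V_1(X)>0$ and $V_2(X)=0$.
\item For $k\geq2$, the function $V_k\colon\GS\to\R$ is continuous at $X$ if and only if $V_k(X)=0$.
\item Let $\omega$ be a positive function with $\omega(T)\to0$ as $T\to\infty$. A typical $X\in\GS$ satisfies $\limsup_{T\to\infty}V_k(X,T)/\omega(T)=\infty$ for every $k$.
\end{enumerate}
\end{theorem}

Finite-horizon capture radii can be computed on approximating graphs \cite{yuf}. For several lions we can now say exactly when this remains true with infinite horizon.

\begin{corollary}
\label{cor-graph}
Let $k\geq2$ and $X\in\GS$. The following statements are equivalent:
\begin{enumerate}
\item $V_k(G_j)\to V_k(X)$ for every sequence of finite metric graphs $G_j\to X$;
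\item $V_k(X)=0$.
\end{enumerate}
\end{corollary}

For smooth spaces we can describe the outcome for every number of lions.

\begin{theorem}
\label{th-man}
Let $X$ be a closed manifold of dimension $n\geq2$. There are positive constants $c,C,T_0$, depending on $X$, with the following properties.
\begin{enumerate}
\item $V_1(X)\geq\frac14\inj X$.
\item If $2\leq k\leq n$, then $0<V_k(X,T)\leq Ce^{-cT}$ for all $T>0$. Against any strategy of $k$ lions, some trajectory of Man is never caught.
\item From any initial positions, $n+1$ lions can catch Man by the time $T_0$.
\end{enumerate}
\end{theorem}

We do not claim that the exponential rate is optimal. Lemma~\ref{lem-transfer} below carries these bounds over to nearby spaces; for the second bound, take $T=\frac1{2c}\log\frac1\varepsilon$.

\begin{corollary}
Let $X$ be as in Theorem~\ref{th-man}. There is $C'=C'(X)$ such that every $Y\in\GS$ with $\dgh(X,Y)\leq\varepsilon\leq\frac12$ satisfies
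$$V_{n+1}(Y,T_0)\leq C'\sqrt\varepsilon,\qquad V_2(Y)\leq C'\sqrt\varepsilon\,\log(1/\varepsilon).$$
\end{corollary}

\begin{remark}
In Mohar's version of the game \cite{mohar}, Man chooses the initial positions and step lengths with infinite sum, and in each round he moves first. The least numbers of lions that can approach him and catch him are denoted by $c(X)$ and $c_0(X)$.

Our strategies work in this game. The lions regard each step of Man as a motion along a geodesic and apply their strategy to it. A lion who is within $\alpha$ of Man during a round can be within $\alpha$ of him at the end of it. Strategies for radii tending to zero are played one after another. Our evasions work as well, since Man always commits himself for a fixed period.

Thus $c(X)\leq2$ for non-branching $X$, and $c(X)=2$ for typical $X$. Every closed manifold of dimension $n\geq2$ has $c(X)=2$ and $c_0(X)=n+1$.
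\end{remark}

\section{Proofs}
\label{sec-proofs}

Subsections~\ref{ss-transfer} and~\ref{ss-trail} contain general tools. Each theorem is then proved directly after the lemmas that it needs.

\subsection{Transfer and limits of strategies}
\label{ss-transfer}

The first lemma is the theorem of \cite{yuf} for $k$ lions. We include a short version of her argument.

\begin{lemma}
\label{lem-transfer}
If $X,Y\in\GS$ and $\dgh(X,Y)\leq\varepsilon$, then
$$|V_k(X,T)-V_k(Y,T)|\leq(4T+2)\sqrt\varepsilon+6\varepsilon.$$
\end{lemma}
\begin{proof}
We may assume that $X$ and $Y$ lie in one metric space at Hausdorff distance less than $\varepsilon$. Choose a map $f\colon X\to Y$ that moves points by less than $\varepsilon$, and put $\beta=\sqrt\varepsilon$.

Given $\gamma\in\lip(X)$, define its shadow $\tilde\gamma\in\lip(Y)$ as follows. It starts at a given point within $\varepsilon$ of $\gamma(0)$. On $[i\beta,(i+1)\beta]$ it runs along a geodesic towards $f(\gamma(i\beta))$, and stops if it gets there. The numbers $d_i=\rho(\tilde\gamma(i\beta),f(\gamma(i\beta)))$ satisfy
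$$d_0\leq2\varepsilon,\qquad d_{i+1}\leq(d_i-\beta)_++\beta+2\varepsilon,$$
so $d_i\leq\beta+2\varepsilon(i+1)$. For $t=i\beta+s\leq T$ with $0\leq s\leq\beta$, we get
$$\rho(\tilde\gamma(t),\gamma(t))\leq(d_i-s)_++\varepsilon+s\leq(2T+1)\sqrt\varepsilon+3\varepsilon.$$

Let virtual lions in $Y$ start at the points $f(L_i(0))$ and play against the shadow of Man. Let the real lions move as the shadows in $X$ of the virtual ones. This is non-anticipative, and the capture radius grows by at most twice the last bound. The roles of $X$ and $Y$ are symmetric. \qed
\end{proof}

The next observation is due to Bollob\'as, Leader and Walters \cite[Lemma~3 and the remark after it]{blw}.

\begin{observation}
\label{obs-limit}
Take a sequence of non-anticipative maps whose values are tuples of 1-Lipschitz curves, in $X$ or in $\R^n$, with fixed initial points. Its pointwise limit along a fixed free ultrafilter is again such a map. In particular, if $V_k(X,T)=0$, then $k$ lions can catch Man by the time $T$: take the limit of strategies with radii $1/j$, together with the limit of the moments of capture.
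\end{observation}

\subsection{Trailing}
\label{ss-trail}

\begin{definition}
A sequence of points $y_0,\dots,y_{N+1}$ is {\it $(h,\eta)$-straight} if consecutive points are at distance at most $h$ and $\rho(y_{j-1},y_{j+1})\geq2h-\eta$ for $1\leq j\leq N$. For a 1-Lipschitz curve $\varphi$, put $x_j=\varphi(jh)$. An index $j\geq1$ is {\it bent} if $\rho(x_{j-1},x_{j+1})<2h-\eta$.
\end{definition}

Thus $x_b,\dots,x_{b+N+1}$ is straight if and only if none of $b+1,\dots,b+N$ is bent.

\begin{lemma}
\label{lem-trail}
Let $d,h,\eta>0$. In any geodesic space, a pursuer who starts within distance $d$ of a 1-Lipschitz target $\varphi$ has a non-anticipative 1-Lipschitz motion $L$ such that
\begin{enumerate}
\item $\rho(L(t),\varphi(t))\leq d$ for all $t$;
\item if at least $2d/\eta$ of the indices $1,\dots,J$ are bent, then $\rho(L(t),\varphi(t))\leq2h$ for all $t\geq(J+1)h+d$.
\end{enumerate}
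\end{lemma}
\begin{proof}
The pursuer runs to $x_0$ and waits there until the time $d$. Meanwhile his distance to the target is at most $(d-t)+t=d$.

Suppose that he is at $x_j$ at the time $jh+\lambda$, and call $\lambda$ his lag. Initially $j=0$ and $\lambda=d$. If $\lambda\leq2h$, he follows $L(t)=\varphi(t-\lambda)$ from then on. If $\lambda>2h$, he already knows $x_{j+2}$, and there are two cases.
\begin{itemize}
\item If $j+1$ is not bent, he follows the path of the target to $x_{j+1}$, keeping the lag $\lambda$.
\item If $j+1$ is bent, he takes a shortcut along a geodesic to $x_{j+2}$, spending the time $2h-\eta$. The new lag is $\lambda-\eta>2h-\eta>0$. During the shortcut, the triangle inequality through $x_{j+2}$ bounds his distance to the target by $\lambda-\eta$.
\end{itemize}
So the distance never exceeds the current lag, which proves Item~1.

Suppose that the lag exceeds $2h$ at all visited points $x_j$ with $j<J$. Then every bent index in $1,\dots,J$ either causes a shortcut or immediately follows an index that does. This gives at least $d/\eta$ shortcuts, which is impossible because the lag stays positive. Hence the lag is at most $2h$ before the time $(J+1)h+d$. \qed
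\end{proof}

\subsection{Proof of Theorem~\ref{th-two}}

Let $X$ be non-branching, let $d>0$ be at least its diameter, and let $\alpha>0$. Put $h=\alpha/2$ and $N=\lceil d/h\rceil$.

In an $(h,0)$-straight sequence each inner point is a midpoint between its neighbours. Since $X$ is non-branching, such a sequence is determined by its first two points. By compactness of $X$, there is therefore $\eta>0$ with the following property:
\begin{equation}
\label{eq-predict}
\begin{gathered}
\text{if $y_0,\dots,y_{N+1}$ and $y'_0,\dots,y'_{N+1}$ are $(h,\eta)$-straight,}\\
\text{$y_0=y_0'$ and $y_1=y_1'$, then $\rho(y_{N+1},y'_{N+1})\leq\alpha$.}
\end{gathered}
\end{equation}
Indeed, counterexamples with $\eta\to0$ would subconverge to two different $(h,0)$-straight sequences with the same first two points.

\paragraph{The strategy.}
Put $x_j=M(jh)$. The first lion trails Man as in Lemma~\ref{lem-trail}. The second lion works in blocks, one for each $b=0,\ N+1,\ 2(N+1),\dots$ At the time $(b+1)h$ he knows $x_b$ and $x_{b+1}$. He picks an $(h,\eta)$-straight sequence $y_0,\dots,y_{N+1}$ that begins with these two points, if there is one, and runs to $y_{N+1}$. Since $Nh\geq d$, he is there at the time $(b+N+1)h$, before the next block begins.

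\paragraph{Estimates.}
If none of the indices $b+1,\dots,b+N$ is bent, then (\ref{eq-predict}) shows that the second lion is within $\alpha$ of Man at the time $(b+N+1)h$. If each of the first $\lceil2d/\eta\rceil$ blocks contains a bent index, then Lemma~\ref{lem-trail} with $J=(N+1)\lceil2d/\eta\rceil$ brings the first lion within $2h=\alpha$ of Man. In both cases $\alpha$-capture occurs by the time $(J+1)h+d$. Thus $V_2(X)=0$.

\paragraph{Uniformity.}
By Lemma~\ref{lem-transfer}, the functions $V_2(\cdot,T)$ are continuous. On $\mathcal K$ they decrease to zero as $T\to\infty$. By Dini's theorem, $V_2(\cdot,T)<\alpha/2$ on $\mathcal K$ for some $T$. Another application of Lemma~\ref{lem-transfer} gives $\varepsilon$. \qed

\subsection{Evasion}

Whenever Man chooses his motion for a fixed period from what has already happened, his trajectory against a given strategy is defined by induction on the periods. All evasions below are of this kind.

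The next proof uses the calibrated curves familiar from the theory of minimal geodesics; cf.\ \cite{bangert}.

\begin{lemma}
\label{lem-circle}
Let $Y\in\GS$ admit a Lipschitz map $F\colon Y\to\R/\mathbb Z$ that has nonzero degree on some rectifiable loop. Then $V_1(Y)>0$.
\end{lemma}
\begin{proof}
For a rectifiable curve $\gamma$, let $W(\gamma)$ be the increment of a continuous real lift of $F\circ\gamma$. Let $\ell$ be the infimum of $\len\gamma/W(\gamma)$ over loops with $W(\gamma)\geq1$. It is positive because $F$ is Lipschitz. Fix $o\in Y$ and put
$$\psi(y)=\inf\{\len\gamma-\ell W(\gamma)\mid\gamma\text{ goes from $o$ to $y$}\}.$$
This is finite, since $\len\gamma-\ell W(\gamma)\geq0$ for all loops. If $\gamma$ goes from $y$ to $y'$, then $\psi(y')\leq\psi(y)+\len\gamma-\ell W(\gamma)$. Applying this also to the reversed curve, we get
$$|\ell W(\gamma)+\psi(y')-\psi(y)|\leq\len\gamma.$$
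Hence $u=\ell F+\psi\colon Y\to\R/\ell\mathbb Z$ is 1-Lipschitz, and its increment along a loop $\gamma$ is $\ell W(\gamma)$.

For each $j$, choose a loop on which this increment is at least $1-j^{-2}$ times the length, and traverse it periodically with unit speed. By averaging, there is a time interval of length $2j$ on which the lift of $u$ grows by at least $2j-2/j$. Centre these intervals at zero and apply the Arzel\`a--Ascoli theorem. After a shift of parameter, we obtain a 1-Lipschitz curve $\Gamma\colon\R\to Y$ with $u(\Gamma(s))=s \bmod \ell$.

Let $\tilde u(t)$ be a continuous lift of $u(L(t))$. Man plays
$$M(t)=\Gamma\bigl(\tilde u((t-\ell/4)_+)+\ell/2\bigr).$$
Then $u(M(t))$ and $u(L(t))$ are always at least $\ell/4$ apart, and so are $M(t)$ and $L(t)$. \qed
\end{proof}

The following argument goes back to Aigner and Fromme \cite{af}; for metric graphs see \cite{mohar,geo}.

\begin{lemma}
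\label{lem-girth}
For every $k$, the spaces with $V_k>0$ are dense in $\GS$.
\end{lemma}
\begin{proof}
Let $G$ be a finite connected graph with unit edges, girth at least $5$ and minimum degree greater than $k$. Some vertex $x$ is at distance at least $1/2$ from all $k$ lions, and Man starts there.

No lion is at distance less than $3/2$ from two neighbours of $x$. Otherwise his shortest paths to them would avoid $x$, and $G$ would contain a cycle of length less than $5$. So some neighbour is at distance at least $3/2$ from all the lions. Man runs there, staying at distance at least $1/2$ from them, and repeats.

For any $X\in\GS$, the space $X\vee\lambda G$ has a 1-Lipschitz retraction onto the rescaled graph $\lambda G$. Playing against the images of the lions, Man shows that $V_k(X\vee\lambda G)\geq\lambda/2$. These spaces tend to $X$ as $\lambda\to0$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th-typ} and Corollary~\ref{cor-graph}}

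By Lemma~\ref{lem-transfer}, $V_k$ is an infimum of continuous functions, so it is upper semicontinuous. Hence the sets $\{V_2<1/j\}$ are open. By Theorem~\ref{th-two} they contain all closed manifolds, so they are dense. Therefore $\{V_2=0\}$ is a dense $G_\delta$ set.

Since $0\leq V_k\leq V_2$ for $k\geq2$, this proves Item~2. It also proves Corollary~\ref{cor-graph}, because each set $\{V_2<1/j\}$ contains graphs arbitrarily close to any given space.

For Item~1 it remains to find an open dense set on which $V_1>0$. Spaces of the form $X'=X\vee S$, with $S$ a circle, are dense. Let $F_0$ be a Lipschitz map from $X'$ to the unit circle in $\mathbb C$ that is constant on $X$ and has degree one on $S$.

Let $Y$ be close to $X'$, and place both in one metric space so that they are Hausdorff close. Extend the real and imaginary parts of $F_0$ to this space without increasing their Lipschitz constants. If $Y$ is close enough, the extension has modulus at least $1/2$ on $Y$, so its argument gives a Lipschitz map $Y\to\R/\mathbb Z$. This map has degree one on a piecewise geodesic loop in $Y$ that stays uniformly close to $S$. By Lemma~\ref{lem-circle}, $V_1>0$ on a neighbourhood of $X'$.

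For Item~3, consider the sets
$$U_{k,j}=\{X\in\GS\mid V_k(X,T)>j\,\omega(T)\text{ for some }T\geq j\}.$$
They are open by Lemma~\ref{lem-transfer}. Each contains $\{V_k>0\}$, so it is dense by Lemma~\ref{lem-girth}. Their intersection is the required set. \qed

\subsection{Pursuit in a moving frame}

From now on $X$ is a closed manifold of dimension $n\geq2$ and diameter $D$. Let $P_t\colon\R^n\to T_{M(t)}X$ be an orthonormal frame that is parallel along Man's trajectory. Put
$$v(t)=P_t^{-1}M'(t),\qquad m(t)=\int_0^tv(s)\,ds.$$
Then $|v|\leq1$, and $P$ and $m$ depend on $M$ non-anticipatively. We describe a lion who is near Man by a vector $z(t)\in\R^n$, where
$$L(t)=\exp_{M(t)}\bigl(P_tz(t)\bigr),\qquad y(t)=m(t)+z(t).$$
When a lemma is applied at a later moment of the game, we reset the clock and take the current frame as $P_0$. Relations between derivatives are meant almost everywhere.

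\begin{lemma}
\label{lem-frame}
There are $K\geq1$ and $0<r_0<\inj X$ with $Kr_0^2\leq1$ and the following property. If $y$ is Lipschitz, $|z|\leq r_0$ and $|y'|\leq1-K|z|^2$, then $L$ is 1-Lipschitz and $\rho(L,M)=|z|$.
\end{lemma}
\begin{proof}
We have $L'(t)=Y(1)$, where $Y$ is the Jacobi field along $s\mapsto\exp_{M(t)}(sP_tz)$ with $Y(0)=P_tv$ and $\nabla_sY(0)=P_tz'$. In a parallel frame along this geodesic, the Jacobi equation gives $|\ddot Y|\leq C_0|z|^2|Y|$, where $C_0$ bounds the curvature tensor. Since $|v|\leq1$ and $|z'|\leq2$, for $|z|\leq1$ we obtain
$$|Y(1)|\leq|v+z'|+K|z|^2=|y'|+K|z|^2$$
with $K$ depending only on $C_0$. It remains to take $r_0$ small. \qed
\end{proof}

Below we steer $y$ by equations that are measurable in $t$ and locally Lipschitz in $z\neq0$. Their solutions exist, are unique and depend on $M$ non-anticipatively until $z$ vanishes, that is, until Man is caught.

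The next lemma adapts the classical parallel pursuit; cf.\ \cite{psh}. It says that a nearby lion forbids one direction and forces Man to keep full speed.

\begin{lemma}
\label{lem-escort}
Let $z(0)=\ell e$, where $|e|=1$, $0<\ell\leq r_0/2$ and $4K\ell T\leq1$. The lion has a strategy under which either Man is caught by the time $T$, or
$$\int_0^T\bigl(\langle v,e\rangle_++1-|v|\bigr)\,dt\leq(2+KT^2)\,\ell.$$
\end{lemma}
\begin{proof}
Put $u=z/|z|$ and $\lambda=\langle v,u\rangle_++1-|v|$, and let
$$y'=(1-K|z|^2)(v-\lambda u).$$
This is admissible, since $|v-\lambda u|\leq|v-\langle v,u\rangle_+u|+1-|v|\leq1$. The vector $z'$ differs from $-\lambda u$ by at most $K|z|^2$. Hence
$$|z|'\leq-\lambda+K|z|^2,\qquad|u'|\leq K|z|.$$
The first inequality gives $|z|\leq2\ell$ on $[0,T]$. If Man is not caught, it also gives $\int_0^T\lambda\,dt\leq\ell+4K\ell^2T\leq2\ell$. The second gives $|u(t)-e|\leq2K\ell t$. So replacing $u$ by $e$ in the integral changes it by at most $K\ell T^2$. \qed
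\end{proof}

Put $T_1=D+1$. One lion can catch a Man who runs almost straight in a known direction.

\begin{lemma}
\label{lem-hunter}
There is $\eta_0\in(0,1/2)$, depending only on $X$, with the following property. Given a unit vector $w\in\R^n$ at the time $0$, a lion in any position has a strategy that catches Man by the time $T_1$ whenever
$$\int_0^{T_1}|v-w|\,dt\leq\eta_0.$$
\end{lemma}
\begin{proof}
Fix $\ell>0$ with $4\ell\leq r_0$ and $2\ell(2+K)\leq1/4$. Let $\gamma$ be the geodesic with $\gamma(0)=M(0)$ and $\gamma'(0)=P_0w$. The lion runs to $\gamma(D+\ell)$ and waits there until the time $D$.

In the compact bundle of orthonormal frames, the curve $\xi=(M,P)$ solves $\xi'=\sum_av_a(t)H_a(\xi)$, where $H_a$ are the standard horizontal vector fields. The geodesic $\gamma$ with its parallel frame solves the same equation with $w$ in place of $v$. By Gronwall's inequality, the two solutions at the time $D$ are at distance $O(\eta_0)$, uniformly in the initial data. In the frame of the second solution the lion has the coordinate $\ell w$. Hence, for small $\eta_0$, his true coordinate satisfies $|z(D)-\ell w|\leq\ell/8$.

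We use the elementary inequality
\begin{equation}
\label{eq-dir}
\Bigl|\frac z{|z|}-w\Bigr|\leq\frac{2|z-sw|}s\qquad(z\neq0,\ |w|=1,\ s>0).
\end{equation}
It shows that $e=z(D)/|z(D)|$ is within $1/4$ of $w$. Also $|z(D)|\leq2\ell$. The lion now applies Lemma~\ref{lem-escort} for one unit of time. If Man is not caught, then $\int_D^{D+1}\langle v,e\rangle\,dt\leq1/4$. But this integral is at least $\langle w,e\rangle-\eta_0>1/4$. \qed
\end{proof}

\subsection{Funnels}

We now place $n$ lions so that Man is forced to satisfy the hypothesis of Lemma~\ref{lem-hunter}. Fix a unit vector $w_0\in\R^n$. Let $b_1,\dots,b_n$ be unit vectors forming a regular simplex centred at the origin of the hyperplane $w_0^\perp$. For $\theta\in(0,\pi/4)$, define the unit vectors
$$a_i=\cos\theta\,b_i-\sin\theta\,w_0,\qquad c_i=w_0+2\sin\theta\,a_i=\cos2\theta\,w_0+\sin2\theta\,b_i.$$

\begin{definition}
We say that $n$ lions form a {\it $(\theta,\nu,\ell_1)$-funnel} if there is $Q\in O(n)$ such that their coordinates satisfy
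$$0<|z_i|\leq\ell_1,\qquad\Bigl|\frac{z_i}{|z_i|}-Qa_i\Bigr|\leq\nu\qquad(i=1,\dots,n).$$
\end{definition}

\begin{lemma}
\label{lem-funnel}
There are $\theta$, $\nu\in(0,1]$ and $\ell_1\in(0,r_0/2]$, depending only on $X$, with the following property. If $n$ lions form a $(\theta,\nu,\ell_1)$-funnel, then together with one more lion, in any position, they can catch Man within the time $T_1$.
\end{lemma}
\begin{proof}
Put $\eta_1=\eta_0/(2T_1)$. On the unit ball of $\R^n$, consider the nonnegative function
$$G(v)=\sum_{i=1}^n\bigl(\langle v,a_i\rangle_++1-|v|\bigr).$$
Suppose that $G(v)=0$. Then $|v|=1$ and $\langle v,a_i\rangle\leq0$ for all $i$. Summing over $i$ gives $\langle v,w_0\rangle\geq0$. Let $v^\perp$ be the projection of $v$ to $w_0^\perp$. The simplex has inradius $1/(n-1)$, so
$$\frac{|v^\perp|}{n-1}\leq\max_i\langle v,b_i\rangle\leq\tan\theta.$$
Fix $\theta$ so small that these conditions imply $|v-w_0|<\eta_1$. By compactness, there is $\mu\in(0,1]$ such that $G(v)\geq2\mu$ whenever $|v|\leq1$ and $|v-w_0|\geq\eta_1$. Put $\nu=\mu/n$, and take $\ell_1\leq r_0/2$ with
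$$4K\ell_1T_1\leq1,\qquad 2n(2+KT_1^2)\,\ell_1/\mu\leq\eta_0/2.$$

Let the lions form a funnel. Put $w=Qw_0$ and $e_i=z_i(0)/|z_i(0)|$. The $n$ lions apply Lemma~\ref{lem-escort} with $T=T_1$, and the last lion applies Lemma~\ref{lem-hunter} with the vector $w$. If none of the first $n$ catches Man, then
$$\int_0^{T_1}\sum_i\bigl(\langle v,e_i\rangle_++1-|v|\bigr)\,dt\leq n(2+KT_1^2)\,\ell_1.$$
At the moments when $|v-w|\geq\eta_1$, the integrand is at least $2\mu-n\nu=\mu$. Since always $|v-w|\leq2$, we get
$$\int_0^{T_1}|v-w|\,dt\leq\eta_1T_1+2n(2+KT_1^2)\,\ell_1/\mu\leq\eta_0.$$
So the last lion catches Man. \qed
\end{proof}

We fix these $\theta,\nu,\ell_1$ from now on. To form a funnel, the lions will chase moving targets that are arranged around $m$ in the right pattern.

\begin{lemma}
\label{lem-targets}
There is a non-anticipative map that assigns to each 1-Lipschitz curve $m$ in $\R^n$ with $m(0)=0$ a tuple of 1-Lipschitz curves $\varphi_1,\dots,\varphi_n$ with the following property. For each $t$ there is $Q\in O(n)$ such that
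$$m(t)=|m(t)|\,Qw_0,\qquad\varphi_i(t)=|m(t)|\,Qc_i\quad(i=1,\dots,n).$$
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. An excursion begins when $|m|$ reaches $2\epsilon$ and ends when $|m|$ next falls to $\epsilon$. Only finitely many excursions meet a bounded time interval.

During an excursion, put $r=|m|$ and $p=m/r$. At its beginning, choose $Q\in O(n)$ with $Qw_0=p$ by a fixed rule, and let $Q$ evolve by
$$Q'=\Omega Q,\qquad\Omega=p'p^{\mathsf T}-p\,(p')^{\mathsf T}.$$
The matrix $\Omega$ is skew-symmetric. Since $p\perp p'$, its operator norm is $|p'|$, and $\Omega p=p'$. Hence $Q$ stays orthogonal and $Qw_0=p$ throughout the excursion.

Put $\varphi_i^\epsilon=(r-2\epsilon)_+Qc_i$ during excursions, and $\varphi_i^\epsilon=0$ at other times. These curves are continuous and depend on $m$ non-anticipatively. They are 1-Lipschitz, because the unit vector $Qc_i$ is orthogonal to its derivative, and so during an excursion
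$$|(\varphi_i^\epsilon)'|^2\leq(r')^2+r^2|p'|^2=|m'|^2\leq1.$$
At each moment there is $Q\in O(n)$ such that $m=|m|Qw_0$ and $\varphi_i^\epsilon$ is within $2\epsilon$ of $|m|Qc_i$ for all $i$. Take $\epsilon=1/j$ and pass to the limit as in Observation~\ref{obs-limit}, using the compactness of $O(n)$. \qed
\end{proof}

\begin{lemma}
\label{lem-deploy}
There are $\delta,T_2>0$, depending only on $X$, with the following property. If $n$ lions are within distance $\delta$ of Man, then by the time $T_2$ they can either catch him or form a $(\theta,\nu,\ell_1)$-funnel.
\end{lemma}
\begin{proof}
{\it Constants.} Put $\Lambda=3/(\nu\sin\theta)\geq3$, and fix an integer $N>16\Lambda$. A $(1/8,0)$-straight sequence in $\R^n$ is an arithmetic progression with step of length $1/8$. Such a sequence of $N+2$ points does not fit in a ball of radius $\Lambda$. By compactness, there is $\eta_*>0$ such that no $(1/8,\eta_*)$-straight sequence of $N+2$ points fits in this ball. Put
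$$J=N\lceil4/\eta_*\rceil,\qquad C_*=(J+1)/8+2.$$
Choose $\delta$ with $5\Lambda\delta\leq\ell_1$ and $9K\Lambda^3\delta^2\leq1/4$. Put
$$T_2=2C_*\delta,\qquad\delta_j=2^{-j}\delta,\qquad\sigma_j=1-K(3\Lambda\delta_j)^2.$$
Note that $1-\sigma_j\leq1/(4\Lambda)$.

\smallskip
{\it Stages.} Let $\varphi_i$ be the targets of Lemma~\ref{lem-targets}; thus $|\varphi_i|=|m|$. The lions play consecutive stages $j=0,1,\dots$ of durations $C_*\delta_j$. They stop at the first moment of a stage $j$ at which $|m|\geq\Lambda\delta_j$. We maintain the condition
\begin{equation}
\label{eq-stage}
|y_i-\varphi_i|\leq\delta_j\quad\text{for all $i$ at the beginning of stage $j$.}
\end{equation}
It holds for $j=0$, since $m(0)=\varphi_i(0)=0$ and $|y_i(0)|\leq\delta$.

Suppose that the lions do not stop at the very beginning of stage $j$. Until they stop or the stage ends, we have $|m|\leq\Lambda\delta_j$, and hence $(1-\sigma_j)|\varphi_i|\leq\delta_j/4$. Write $y_i=\sigma_j\hat y_i$. At the beginning of the stage,
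$$|\hat y_i-\varphi_i|\leq\sigma_j^{-1}(\delta_j+\delta_j/4)\leq2\delta_j.$$
Let $\hat y_i$ trail $\varphi_i$ in $\R^n$ as in Lemma~\ref{lem-trail}, with
$$d=2\delta_j,\qquad h=\delta_j/8,\qquad\eta=\eta_*\delta_j.$$
By Item~1 of that lemma,
\begin{equation}
\label{eq-during}
|y_i-\varphi_i|\leq2\delta_j+\delta_j/4\leq3\delta_j,\qquad|z_i|\leq3\delta_j+2\Lambda\delta_j\leq3\Lambda\delta_j.
\end{equation}
So $|z_i|\leq r_0$ and $|y_i'|\leq\sigma_j\leq1-K|z_i|^2$. By Lemma~\ref{lem-frame}, this motion is admissible.

Suppose that the stage is completed. Then $\varphi_i$ has stayed in the ball of radius $\Lambda\delta_j$. By the choice of $\eta_*$ and by scaling, any $N$ consecutive indices among $1,\dots,J$ include a bent one. So at least $4/\eta_*=2d/\eta$ of these indices are bent. The duration of the stage equals $(J+1)h+d$. By Item~2 of Lemma~\ref{lem-trail}, at its end
$$|y_i-\varphi_i|\leq2h+\delta_j/4=\delta_{j+1}.$$
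This is (\ref{eq-stage}) for the next stage.

\smallskip
{\it Outcome.} If the lions never stop, the stages fill the interval $[0,T_2)$. By (\ref{eq-during}) we have $z_i\to0$, so Man is caught at the time $T_2$.

Suppose that they stop in stage $j$. At that moment $\Lambda\delta_j\leq|m|\leq2\Lambda\delta_j$. Here the upper bound covers a stop at the very beginning of the stage. Also $|y_i-\varphi_i|\leq3\delta_j$, by (\ref{eq-stage}) or (\ref{eq-during}). With $Q$ from Lemma~\ref{lem-targets}, we have
$$\varphi_i-m=|m|\,Q(c_i-w_0)=s\,Qa_i,\qquad s=2\sin\theta\,|m|\geq6\delta_j/\nu.$$
Therefore $|z_i-sQa_i|\leq3\delta_j\leq\nu s/2$. It follows that $z_i\neq0$ and, by (\ref{eq-dir}), that $z_i/|z_i|$ is within $\nu$ of $Qa_i$. Finally, $|z_i|\leq4\Lambda\delta_j+3\delta_j\leq5\Lambda\delta\leq\ell_1$. So the lions form a funnel. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th-man}}

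Put $\tau=\frac14\inj X$.

\paragraph{One lion.}
Man starts at distance at least $\tau$ from the lion and makes a decision every $\tau$ units of time. If the distance is at least $2\tau$, he waits. Otherwise he runs away along the extension of the shortest geodesic from the lion. This extension is still shortest, since its length is less than $3\tau$. In both cases the distance stays at least $\tau$. This proves Item~1.

\paragraph{At most $n$ lions do not catch Man.}
Let Man be at a point $x$ not occupied by a lion. Suppose that the closed $\tau$-balls around the lions cover the sphere $\{\exp_x(\tau\xi)\mid|\xi|=1\}$. By the Lusternik--Schnirelmann theorem \cite[Theorem~2.1.1]{matousek}, if at most $n$ closed sets cover $S^{n-1}$, then one of them contains two antipodal points. So some lion is within $\tau$ of both points $\exp_x(\pm\tau\xi)$ for some $\xi$. These points are at distance $2\tau<\inj X$, and $x$ is their only midpoint. Hence this lion is at $x$, a contradiction.

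Thus some point at distance $\tau$ from $x$ is at distance more than $\tau$ from every lion. Man runs to it. A lion who met him on the way could reach this point within the time $\tau$, so no lion meets him. Repeating this step, Man is never caught. By Observation~\ref{obs-limit}, $V_k(X,T)>0$ for all $k\leq n$ and all $T$.

\paragraph{Two lions approach exponentially fast.}
Suppose that the first lion has $z(0)=-\ell w$, where $|w|=1$ and $0<\ell\leq\ell_0$. The constant $\ell_0$ is chosen below; in particular, $\ell_0\leq r_0/2$ and $4K\ell_0T_1\leq1$. On $[0,T_1]$, the second lion applies Lemma~\ref{lem-hunter} with the vector $w$. The first lion moves by
$$y'=(1-K|z|^2)\bigl((1-|z|)\,v+|z|\,u\bigr),\qquad u=-z/|z|.$$
This is admissible, because the second factor is a convex combination of $v$ and $u$. The vector $z'$ differs from $|z|(u-v)$ by at most $K|z|^2$. Since $1-\langle u,v\rangle\geq\frac12|u-v|^2$, we get
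$$(\log|z|)'\leq-\tfrac12|u-v|^2+K|z|,\qquad|u'|\leq|u-v|+K|z|.$$
In particular, $|z|\leq2\ell$ on $[0,T_1]$.

Suppose that Man is not caught, and put $I=\int_0^{T_1}|u-v|\,dt$. As $u(0)=w$, we have $|u(t)-w|\leq I+2K\ell T_1$. By Lemma~\ref{lem-hunter},
$$\eta_0<\int_0^{T_1}|v-w|\,dt\leq(1+T_1)I+2K\ell T_1^2.$$
For small $\ell_0$ this gives $I\geq I_0:=\eta_0/(2+2T_1)$. By the Cauchy--Schwarz inequality, after decreasing $\ell_0$ once more,
$$\log\frac{|z(T_1)|}{\ell}\leq-\frac{I_0^2}{2T_1}+2K\ell_0T_1\leq-\frac{I_0^2}{4T_1}.$$
So in each period of length $T_1$ either Man is caught or the distance shrinks by a fixed factor. By Theorem~\ref{th-two}, one of the two lions gets within $\ell_0$ of Man in bounded time. Iterating from that moment, we obtain $V_2(X,T)\leq Ce^{-cT}$. This completes Item~2.

\paragraph{$n+1$ lions catch Man.}
Take $\delta$ from Lemma~\ref{lem-deploy}. By Theorem~\ref{th-two}, there is $T_3$ such that any two lions achieve $\delta$-capture within the time $T_3$. A lion who is within $\delta$ of Man at a moment $t_0$ can stay within $\delta$ of him forever: he runs to $M(t_0)$ and then repeats Man's path with the delay $\delta$.

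As long as fewer than $n$ lions follow Man in this way, at least two lions are free, and they bring one more lion within $\delta$ of him. So by the time $nT_3$, there are $n$ lions within $\delta$ of Man. By Lemma~\ref{lem-deploy}, within a further time $T_2$ they catch him or form a funnel. In the latter case Lemma~\ref{lem-funnel} applies. Thus Man is caught by the time
$$T_0=nT_3+T_2+T_1,$$
which proves Item~3. \qed

\end{document}
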